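\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}_T}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Bandits with Adversarial Heavy Tails: Minimax Regret,\\ Best-of-both-worlds, and a $d^{3/2}$ Barrier}
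\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing results on adversarial heavy-tailed bandits bound the $\e$-th moment of every loss by $\sigma$ in every round. Under this condition, \citet{zhao2025} match the stochastic regret bounds known for multi-armed bandits (MABs) and linear bandits, so adversarial robustness appears to be free. However, the condition forces large losses to arrive at random. An adversary cannot place an outlier or schedule a volatile period, and every deterministic loss sequence in the model is bounded by $\sigma^{1/\e}$.

In this work, we let the adversary control the tails: only the \emph{running average} of each arm's moments is bounded by $\sigma$. For MABs, we prove that this costs nothing. An efficient algorithm attains both the optimal worst-case regret $\gO(K^{1-1/\e}(\sigma T)^{1/\e})$ and the optimal gap-dependent regret. For linear bandits with $K\le2^d$ arms, the cost is polynomial. Over a wide range of horizons, the minimax regret is $\widetilde\Theta(\sqrt d\log K\,(\sigma T)^{1/\e})$. On the hypercube, this is $\widetilde\Theta(d^{3/2}(\sigma T)^{1/\e})$, with the same exponent $3/2$ for all $\e\in(1,2]$. Even with Gaussian noise and an oblivious adversary, adversarial means and adversarial variances each allow $\widetilde\gO(d\sqrt T)$ regret, while together they force $\widetilde\Omega(d^{3/2}\sqrt T)$. The matching upper bound is information-theoretic, and the same learner has polylogarithmic regret in the stochastic regime.
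\end{abstract}

\section{Introduction}
Heavy-tailed bandits were introduced by \citet{bubeck2013} to model losses that have only a finite moment of order $\e\in(1,2]$. If this moment is at most $\sigma$, the minimax regret with $K$ arms and $T$ rounds is of order $K^{1-1/\e}(\sigma T)^{1/\e}$. Later work allowed the loss distributions to change adversarially. It also obtained \emph{best-of-both-worlds} (BOBW) algorithms, whose regret drops to a polylogarithmic level when the environment happens to be stochastic \citep{huang2022,cheng2024,chen2025}. \citet{zhao2025} extended this program to linear bandits. Their adversarial bound $\gO(\sqrt d(\log K)^{1-1/\e}(\sigma T)^{1/\e})$ equals the stochastic bound of \citet{tajdini2025}.

All these results assume that the conditional $\e$-th moment $m_{t,a}$ of the loss of arm $a$ satisfies $m_{t,a}\le\sigma$ in \emph{every} round $t$. The adversary therefore moves bounded means, but a loss of size $x$ has conditional probability at most $\sigma x^{-\e}$, whatever has happened before. In the applications that motivate the subject, such as finance and networking, large losses come in bursts, and different arms are volatile at different times. The per-round condition covers such data only if $\sigma$ is set to the level of the worst burst.

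We replace it by
\begin{equation}\label{eq:avg}
\frac1t\sum_{s=1}^t m_{s,a}\le\sigma\qquad\text{for every arm $a$ and every $t\le T$}.
\end{equation}
Each arm now accumulates a moment budget, which the adversary may spend at any time without telling the learner. For a deterministic loss sequence, Eq.~\eqref{eq:avg} is a bound on its empirical moments. For i.i.d.\ losses, it is the usual assumption. We ask whether adversarial robustness remains free in this model, and find that the answer depends on the structure of the problem. Our contributions are the following (see also Table~\ref{tab}).
\begin{itemize}
\item \textbf{No price in MABs.} We give an efficient anytime algorithm with the optimal worst-case regret and the optimal gap-dependent regret, with no extra logarithmic factors (Theorem~\ref{thm:mab}). The analysis also yields an individual-sequence bound. If each arm's loss sequence has $\ell_\e$ norm at most a known $B$, then the regret is $\gO(K^{1-1/\e}B)$, with no additional term for the horizon or the range of the losses.
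\item \textbf{A polynomial price in linear bandits.} We prove a lower bound of $\widetilde\Omega(\sqrt d\log K(\sigma T)^{1/\e})$ for $K\le2^d$ (Theorem~\ref{thm:lower}). It exceeds the upper bound of \citet{zhao2025} by a factor of $(\log K)^{1/\e}$, which can be as large as $d^{1/\e}$. With fixed means, their rate is still attainable under Eq.~\eqref{eq:avg} (Proposition~\ref{prop:fixed}). The price thus comes from the interaction of adversarial means with adversarial tails.
\item \textbf{A matching BOBW upper bound.} For every arm set, a single learner attains $\widetilde\gO(\sqrt d\log K(\sigma T)^{1/\e})$ regret in the adversarial regime and polylogarithmic regret in the stochastic regime (Theorem~\ref{thm:lin}). The main tool is a partition lemma for posterior martingales (Lemma~\ref{lem:partition}). The learner is obtained by minimax duality, and we do not claim that it is computationally efficient.
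\end{itemize}

\begin{table}[t]
\centering\small
\caption{Coefficient of $(\sigma T)^{1/\e}$ in the worst-case regret of linear bandits, up to factors polylogarithmic in $dT$. The first three rows are upper bounds.}\label{tab}
\medskip
\begin{tabular}{llccl}
\toprule
Means & Moment bound & $K\le2^d$ arms & Hypercube, $\e=2$ & Reference\\
\midrule
Fixed & Every round & $\sqrt d(\log K)^{1-1/\e}$ & $d$ & \citet{tajdini2025}\\
Adversarial & Every round & $\sqrt d(\log K)^{1-1/\e}$ & $d$ & \citet{zhao2025}\\
Fixed & On average & $\sqrt d(\log K)^{1-1/\e}$ & $d$ & Proposition~\ref{prop:fixed}\\
Adversarial & On average & $\widetilde\Theta(\sqrt d\log K)$ & $\widetilde\Theta(d^{3/2})$ & Theorems~\ref{thm:lin} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review}
\paragraph{Heavy-tailed Bandits}
The closest work is \citet{zhao2025}, from which we take two ideas. One is to shift clipped loss estimates by a bonus that cancels the bias of the comparator. The other is to center the features in order to obtain a self-bounding inequality. For linear bandits with fixed means, \citet{huang2023} allow time-varying moments, and their regret depends on the moments of the arms actually played. Eq.~\eqref{eq:avg} does not keep the average of those moments below $\sigma$. The recent minimax theory for heavy-tailed experts \citep{shibukawa2026} also assumes a per-round bound.

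\paragraph{Unbounded and Corrupted Losses}
Scale-free MAB algorithms accept arbitrary real losses, with bounds that involve the largest loss and the norms of whole loss vectors \citep{putta2022,chenzhang2023}. Second-order bounds in terms of a single arm are known for bounded losses \citep{weiluo2018}. In corrupted adversarial linear bandits, one corruption budget is shared by all arms \citep{liu2024,digu2026}. In our model, each of possibly exponentially many arms has its own budget.

\paragraph{Best-of-Both-Worlds Algorithms and Duality}
We use the self-bounding technique of \citet{zimmert2021}. For linear bandits with bounded losses, see \citet{dann2023} and the recent instance-dependent bounds of \citet{zhaotan2026}. Our linear upper bound combines the information-theoretic analysis of Thompson sampling \citep{russo2016} with the minimax theorem, following \citet{bubeck2015} and \citet{ls2019}. Those analyses bound an information ratio round by round. Under Eq.~\eqref{eq:avg}, one round can carry a moment of order $\sigma T$, so we work with random intervals of rounds instead.

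\section{Preliminaries}
\paragraph{Notations}
The arm set $\A$ has $K\ge2$ elements, the horizon is $T\ge2$, and $[T]=\{1,\dots,T\}$. Throughout,
\[
r=\frac{\e}{\e-1}\ge2,\qquad\text{so that}\qquad \frac1\e+\frac1r=1 .
\]
We write $f\lesssim g$ if $f\le cg$ for a universal constant $c$. The constants in $\gO(\cdot)$ may depend on $\e$, and a tilde hides factors polylogarithmic in $dT$. For a positive definite $S$, let $\|x\|_S^2=x^\top Sx$.

In round $t$, the environment selects a loss distribution $\nu_{t,a}$ for each arm $a$. Its choice may depend on a private random seed and on all earlier actions and observed losses. It is \emph{oblivious} if it depends on the seed alone. The learner draws $a_t$ from a distribution $p_t$ and observes $\ell_{t,a_t}\sim\nu_{t,a_t}$. Let $\mu_{t,a}$ be the mean of $\nu_{t,a}$, and let $m_{t,a}=\int|x|^\e\,d\nu_{t,a}(x)$. In \emph{linear bandits}, $\mu_{t,a}=\ip{\phi_a}{\theta_t}$ for known features $\phi_a\in\R^d$ and an unknown $\theta_t$. The (pseudo-)regret is
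\[
\Reg=\max_{a\in\A}\Reg(a),\qquad \Reg(a)=\E\Big[\sum_{t=1}^T(\mu_{t,a_t}-\mu_{t,a})\Big].
\]

\begin{defn}[Adversarial Heavy Tails]\label{def:tails}
An environment is \emph{admissible} if Eq.~\eqref{eq:avg} holds for every seed and every history. The learner knows $\e\in(1,2]$ and $\sigma>0$, but does not observe the moments $m_{t,a}$.
\end{defn}

\begin{defn}[Self-bounding Constraint, \citealp{zimmert2021}]\label{def:sb}
Let $C\ge0$, let $\Delta_{a^*}=0$ for some arm $a^*$, and let $\Delta_a>0$ for all $a\ne a^*$. The $(\Delta,C,T)$ self-bounding constraint holds if $\Reg=\Reg(a^*)\ge\E[\sum_t\Delta_{a_t}]-C$ for every learner. We write $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$.
\end{defn}
The stochastic regime with a unique optimal arm is a special case with $C=0$. The same is true if the means are fixed and the tails are adversarial.

\begin{rmk}
Our worst-case upper bounds remain attainable if Eq.~\eqref{eq:avg} is assumed only at $t=T$ (see Lemma~\ref{lem:epoch} and Remark~\ref{rmk:total}). Our lower bounds respect it at every $t$.
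\end{rmk}

\section{Challenges and Technical Insights}
\subsection{Challenges under Adversarial Tails}
In an analysis based on clipped loss estimates, the stability and bias terms take the form $\sum_{t,a}c_{t,a}m_{t,a}$, where the coefficients $c_{t,a}\ge0$ depend on $p_t$. A per-round condition replaces each $m_{t,a}$ by $\sigma$. This is also what makes the bonus of \citet{zhao2025} computable. Under Definition~\ref{def:tails}, the adversary can spend the budget of an arm when its coefficient peaks, and the available estimate is
\begin{equation}\label{eq:max}
\sum_{t,a}c_{t,a}m_{t,a}\le\sigma T\sum_a\max_{t\le T}c_{t,a}.
\end{equation}
The learner therefore pays again each time it moves to a new set of arms. For example, $\sum_a\max_tp_{t,a}$ can be as large as $K$. In the linear case, the coefficients also depend on the inverse covariance matrix. As that matrix changes, the comparator is estimated through different arms, each with a fresh budget.

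\subsection{Controlling the Movement of the Learner}
If $p_t$ is the posterior of the optimal arm, then it is a martingale, and Doob's inequality gives $\E\sum_a\max_tp_{t,a}\le1+\log K$. This suggests that a good learner meets about $\log K$ fresh budgets, so that $\sigma$ is effectively replaced by $\sigma\log K$. Substituting this into the bound of \citet{zhao2025} gives $\sqrt d\log K(\sigma T)^{1/\e}$. Sections~\ref{sec:lin} and~\ref{sec:lower} confirm the prediction from both sides.

In MABs, the coefficients scale as $p_{t,a}^{1/\e}$, and the maximal inequality for a power below one loses no logarithm. Section~\ref{sec:mab} obtains the same effect on every sample path by putting running extrema into the update, in the spirit of the pathwise Doob inequalities of \citet{acciaio2013}.

\section{Best-of-both-worlds Multi-Armed Bandits with Adversarial Tails}\label{sec:mab}
\subsection{Algorithm}
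Algorithm~\ref{alg} works with $y_a=p_a^{-1/r}$, the mirror coordinates of the Tsallis regularizer $-\e\sum_ap_a^{1/\e}$. It also stores the running maximum $y_a^+$ and the running minimum $y_a^-$ within the current epoch. The usual Tsallis update adds the scaled loss estimate to $y_a$. Ours adds it to $y_a+y_a^++y_a^-$. The unknown $\lambda$ in each update is found by a one-dimensional search.

This can be read as bonus-shifted follow-the-regularized-leader (FTRL) with a bonus of either sign. An arm whose probability reaches a record low receives a bonus, which pays for the bias of the comparator. This part resembles the increasing learning rates of \citet{agarwal2017}. An arm whose probability reaches a record high receives a \emph{penalty}. The penalties create a negative regret term proportional to $\sum_a\max_tp_{t,a}^{1/\e}$, which cancels the remaining part of Eq.~\eqref{eq:max}.

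\begin{algorithm}[t]
\caption{Tsallis Updates with Record Bonuses and Penalties}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\e\in(1,2]$ and $\sigma>0$.
\STATE Initialize $y_a=K^{1/r}$ for all $a$.
\FOR{$j=0,1,2,\dots$}
\STATE Let $\beta_j=(32r\sigma2^j)^{1/\e}$ and $y^+=y^-=y$.
\FOR{$t=2^j,\dots,2^{j+1}-1$}
\STATE Draw $a_t$ from $p_{t,a}=y_a^{-r}$ and observe $\ell_{t,a_t}$.
\STATE Let $\tilde\ell_{t,a}=\ell_{t,a_t}\ind{a=a_t}/p_{t,a}$ and $\hat\ell_{t,a}=\tilde\ell_{t,a}\ind{|\tilde\ell_{t,a}|\le\beta_jy_a/(2r)}$.
\STATE Find $y'\in(0,\infty)^K$ and $\lambda\in\R$ such that $\sum_a(y_a')^{-r}=1$ and, for all $a$,
\begin{equation}\label{eq:update}
y'_a+\max\{y'_a,y_a^+\}+\min\{y'_a,y_a^-\}=y_a+y_a^++y_a^-+\hat\ell_{t,a}/\beta_j-\lambda .
\end{equation}
\STATE Update $y\leftarrow y'$, $y^+\leftarrow\max\{y^+,y'\}$ and $y^-\leftarrow\min\{y^-,y'\}$ coordinatewise.
\ENDFOR
\STATE Let $\bar p_j$ be the average of $p_t$ over this epoch. Restart from $y_a=\frac1{12}\bar p_{j,a}^{-1/r}+\lambda$, where $\lambda>0$ is chosen so that $\sum_ay_a^{-r}=1$.
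\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{thm}\label{thm:mab}
In every admissible MAB environment, Algorithm~\ref{alg} satisfies
\[
\Reg=\gO\big(K^{1-1/\e}(\sigma T)^{1/\e}\big).
\]
If the $(\Delta,C,T)$ self-bounding constraint also holds, then
\[
\Reg=\gO\big(\iota+C^{1/\e}\iota^{1-1/\e}\big),\qquad\text{where}\quad \iota=\sum_{a\ne a^*}\Big(\frac{\sigma}{\Delta_a}\Big)^{\frac1{\e-1}}\log T .
\]
\end{thm}
The first bound, and the second with $C=0$, match the lower bounds of \citet{bubeck2013} for i.i.d.\ losses. The proof, given in Appendix~\ref{app:mab}, rests on a guarantee for one epoch. For a comparator $a^*$, define
\[
\Phi(y)=y_{a^*}+(\e-1)\sum_ay_a^{1-r}-\e .
\]
\begin{lem}\label{lem:epoch}
Run the inner loop for $n$ rounds from a positive vector $y_1$ with $\sum_ay_{1,a}^{-r}=1$. Suppose that the moments of each arm sum to at most $V$ over these rounds, and use $\beta=(16rV)^{1/\e}$. Then the update is well defined, and the expected regret against $a^*$ is at most
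\[
\beta\Big(3\Phi(y_1)-\tfrac12\E\big[\max_{t\le n}y_{t,a^*}-1\big]\Big).
\]
\end{lem}
The uniform start has $\Phi(y_1)=\e(K^{1/r}-1)$. Hence, for any table of real losses with $\max_a\sum_t|\ell_{t,a}|^\e\le B^\e$, one epoch has regret at most $3\e(16r)^{1/\e}K^{1/r}B$. For $\e=2$, this is at most $34\sqrt KB$.

\section{Best-of-both-worlds Linear Bandits with Adversarial Tails}\label{sec:lin}
\subsection{Algorithm}\label{sec:game}
Rescale the losses so that $\sigma=1$, and choose $\xi>0$ with $\xi+\xi^{\e-1}T\le T^{-3}$. The learner \emph{rounds} each observation: a loss of magnitude above $1/\xi$ becomes $0$, and any other loss is rounded toward zero to a multiple of $\xi$. The set $\Pi$ of deterministic policies that use only rounded observations is finite.

Let $N_T(a)=\sum_t\ind{a_t\ne a}$, and let
\[
\Gamma=c_0\sqrt d\,\log(KT)\log^5(dT)
\]
for a large universal constant $c_0$. Consider the following zero-sum game. The learner picks a policy in $\Pi$. The opponent picks an admissible environment with a fixed seed, an arm $a^*$, and a number $\lambda\in[1/T,1]$. The learner pays
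\begin{equation}\label{eq:payoff}
\Reg(a^*)-\frac\Gamma2\Big(\lambda\big(1+\E N_T(a^*)\big)+\lambda^{1-r}\Big).
\end{equation}
Our learner plays a minimax mixed strategy of this game. The opponent's choice of $\lambda$ makes one strategy serve all regimes at once.

\subsection{Analysis}
\begin{thm}\label{thm:lin}
For every arm set, this learner satisfies, in every admissible linear environment and for every arm $a$,
\begin{equation}\label{eq:lin}
\Reg(a)\le\Gamma\sigma^{1/\e}\big(1+\E N_T(a)\big)^{1/\e}.
\end{equation}
In particular, $\Reg=\widetilde\gO(\sqrt d\log K(\sigma T)^{1/\e})$. If the $(\Delta,C,T)$ self-bounding constraint also holds, then
\[
\Reg=\gO\big(\iota+C^{1/\e}\iota^{1-1/\e}+\Gamma\sigma^{1/\e}\big),\qquad\text{where}\quad\iota=\Gamma^{\frac\e{\e-1}}\Big(\frac\sigma{\Delta_{\min}}\Big)^{\frac1{\e-1}}.
\]
\end{thm}
The proof is in Appendix~\ref{app:lin}. By duality, it suffices to analyze Thompson sampling under an arbitrary prior. Consider an interval $J$ of rounds, and let $S_J$ be the covariance contributed by the arms whose posterior probability stays within a constant factor throughout $J$. Each of them has only one budget to spend on $J$. Consequently, the regret on $J$ is roughly $(\sigma T)^{1/\e}\|\phi_{a^*}\|_{S_J^{-1}}I_J^{1/r}$, where $I_J$ is the information gained about $a^*$ during $J$. The partition lemma provides a random partition of time, depending on $a^*$, with
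\[
\E\sum_J\big(d+\|\phi_{a^*}\|_{S_J^{-1}}^2\big)=\widetilde\gO(d\log K).
\]
Since the expected total information is at most $\log K$, H\"older's inequality gives the worst-case bound.

\section{The Price of Adversarial Tails in Linear Bandits}\label{sec:lower}
\subsection{Construction}\label{sec:construction}
Take $\sigma=1$; the general case follows by scaling. Set
\[
k=\min\{d,\log_2K\},\qquad h=\lceil3\log_2T\rceil,\qquad M=\Big\lfloor\frac{k}{512h}\Big\rfloor,\qquad D=d-Mh .
\]
An arm is a vector $(x,u_1,\dots,u_M)$, where $x$ belongs to a set $\Z\subseteq\{\pm1\}^D$ and each $u_i\in\{\pm1\}^h$. The environment hides an arm $a^*=(z,v_1,\dots,v_M)$. The last $T'=M\lfloor T/(2M)\rfloor$ rounds form $M$ phases of equal length, and all earlier losses are zero. In phase $i$, the mean loss is the linear function
\begin{equation}\label{eq:mean}
\mu_{t,(x,u)}=-\frac{\ip{u_i}{v_i}}{8h}-\Delta\frac{\ip xz}{D}
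\end{equation}
for a small $\Delta>0$. An arm is \emph{loud} in phase $i$ if $i$ is the \emph{largest} index with $u_i=v_i$, and \emph{quiet} otherwise. Loud arms receive noise with moment of order $M$, and quiet arms receive noise with moment of order one.

Each arm is loud in at most one phase, so its average moment is bounded. The first term of Eq.~\eqref{eq:mean}, however, forces the learner to play $u_i=v_i$ in almost every round of phase $i$. The learner cannot guess a later block, so these plays are loud. It must therefore learn $z$ at a noise level $M$ times the average level of any arm.

\subsection{Analysis}
\begin{thm}\label{thm:lower}
There is a universal $c>0$ such that the following holds when $T\ge d^{r(r+1)}$ and $k\ge512h$.
\begin{enumerate}
\item[(a)] There is a set of at most $K$ arms in $\{\pm1\}^d$ on which every learner has, in some admissible environment,
\[
\Reg\ge c\,\frac{\sqrt d\,k\,(\sigma T)^{1/\e}}{\log^{3/2}T}.
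\]
If $K\ge2^d$, the set can be the whole hypercube. The vectors $\theta_t$ are fixed in advance, and the noise distributions depend on the history only through the learner's past actions.
\item[(b)] If $\e=2$ and $\A=\{\pm1\}^d$, then every learner has $\Reg\ge c\,d^{3/2}\sqrt{\sigma T/\log T}$ in some oblivious admissible environment with Gaussian noise.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:lower}. Combining it with Theorem~\ref{thm:lin} determines the minimax rate.
\begin{coro}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, the largest minimax regret over sets of at most $K$ arms in $\R^d$ is $\widetilde\Theta(\sqrt d\min\{d,\log K\}(\sigma T)^{1/\e})$. The minimax regret on the hypercube is $\widetilde\Theta(d^{3/2}(\sigma T)^{1/\e})$ for every $\e\in(1,2]$.
\end{coro}
The next result shows that time-varying means are essential for the lower bound.
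\begin{prop}\label{prop:fixed}
There is a learner with $\Reg\lesssim\sqrt d\,(\log(KT))^{1-1/\e}(\sigma T)^{1/\e}$ in every admissible linear environment in which $\theta_t$ does not depend on $t$.
\end{prop}

\section{Conclusions and Future Works}
When the adversary controls the tails as well as the means, the optimal MAB rates do not change. The minimax rate of linear bandits grows to $\sqrt d\log K(\sigma T)^{1/\e}$, up to logarithmic factors. In both problems, the optimal worst-case rate is compatible with a BOBW guarantee.

Three questions remain open. The first is whether Theorem~\ref{thm:lin} can be attained in time polynomial in $K$, $d$ and $T$. The second is whether an oblivious adversary can force the full rate when $\e<2$. The third is to find the correct logarithmic factors, and the rate at horizons outside the range of Theorem~\ref{thm:lower}.

\appendix
\section{Omitted Proofs in Section~\ref{sec:mab}}\label{app:mab}
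Let $H(p)=\sum_ap_a^{1/\e}-1$. If $p_a=y_a^{-r}$ is a probability vector, then
\begin{equation}\label{eq:Phi}
\Phi(y)=(y_{a^*}-1)+(\e-1)H(p),\qquad 0\le H(p)\le\sum_{a\ne a^*}p_a^{1/\e}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mab}]
Fix a comparator $a^*$. Consider the restart after epoch $j$. Write $\bar y_a=\bar p_{j,a}^{-1/r}\ge1$, $y_a=\bar y_a/12+\lambda$ and $p_a=y_a^{-r}$. Since $1+H(p)=\sum_ap_ay_a\ge\frac1{12}+\lambda$, we have $y_{a^*}-1\le\frac1{12}(\bar y_{a^*}-1)+H(p)$. Since $\lambda>0$, we have $p_a^{1/\e}\le12^{r-1}\bar p_{j,a}^{1/\e}$. Eq.~\eqref{eq:Phi} then gives
\begin{equation}\label{eq:restart}
\Phi(y)\le\tfrac1{12}(\bar y_{a^*}-1)+2\cdot12^{r-1}\sum_{a\ne a^*}\bar p_{j,a}^{1/\e}.
\end{equation}

Apply Lemma~\ref{lem:epoch} to each epoch, conditionally on its past, with $V=\sigma2^{j+1}$. The number $\bar y_{a^*}$ is at most the maximum of $y_{t,a^*}$ over epoch $j$, and $3\beta_{j+1}/12\le\beta_j/2$. The first term of Eq.~\eqref{eq:restart} is therefore cancelled by the negative term from epoch $j$. The initial potential is $\e(K^{1/r}-1)\le2\sum_{a\ne a^*}\bar p_{0,a}^{1/\e}$. Let $n_{j,a}$ be the expected number of plays of $a$ in epoch $j$ up to time $T$. Jensen's inequality yields
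\[
\Reg(a^*)=\gO\Big(\sigma^{1/\e}\sum_{j\le\log_2T}\ \sum_{a\ne a^*}n_{j,a}^{1/\e}\Big).
\]
The first claim follows from $\sum_an_{j,a}^{1/\e}\le K^{1/r}2^{j/\e}$. Under the self-bounding constraint, H\"older's inequality gives
\[
\Reg=\gO\Big(\iota^{1/r}\Big(\sum_{j,a}n_{j,a}\Delta_a\Big)^{1/\e}\Big)=\gO\big(\iota^{1/r}(\Reg+C)^{1/\e}\big),
\]
and Lemma~\ref{lem:solve} gives the second claim.
\end{proof}

\subsection{Bounding the Regret in One Epoch}
\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Write $y_t,y_t^+,y_t^-$ for the state at the start of round $t$, and let $z=\hat\ell_{t,a_t}/\beta$.

\paragraph{The Update}
The left side of Eq.~\eqref{eq:update} is a continuous increasing function of $y'_a$ with slope at least one. At $\lambda=\min\{0,z\}$ no coordinate decreases, and at $\lambda=\max\{0,z\}$ no coordinate increases. The sum $\sum_a(y'_a)^{-r}$ is continuous and strictly increasing in $\lambda$, and it diverges if a coordinate approaches zero. So there is a unique solution, and its $\lambda$ lies between $0$ and $z$. Every coordinate thus moves by at most $|z|$.

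Put $c_{t,a}=|p_{t,a}-\ind{a=a^*}|\ge\min\{p_{t,a},1-p_{t,a}\}$ and $s=y_{t,a_t}/(2r)$, so that $|z|\le s$. For $|x|\le1/(2r)$, we have $|(1+x)^{-r}-1|\le2r|x|$. Hence $|p_{t+1,b}-p_{t,b}|\le p_{t,b}|z|/s$ for every $b$ with $y_{t,b}\ge y_{t,a_t}$. If $p_{t,a_t}\le1/2$, use this with $b=a_t$. Otherwise, sum it over all $b\ne a_t$. In both cases,
\begin{equation}\label{eq:move}
|p_{t+1,a_t}-p_{t,a_t}|\le c_{t,a_t}|z|/s .
\end{equation}

\paragraph{One Round}
Let $F(u)=u^{1-r}/(r-1)$, so that $F'(u)=-u^{-r}$. Let $w$ be any of the three sequences $y,y^+,y^-$. If $w_a$ moves in round $t$, it moves in the same direction as $y_a$, within the segment between $y_{t,a}$ and $y_{t+1,a}$. Therefore
\[
p_{t,a}(w_{t+1,a}-w_{t,a})+F(w_{t+1,a})-F(w_{t,a})\le(p_{t,a}-p_{t+1,a})(w_{t+1,a}-w_{t,a}).
\]
Sum this over the three sequences and over $a$. By Eq.~\eqref{eq:update}, the three increments of arm $a$ add up to $\hat\ell_{t,a}/\beta-\lambda$, and we eliminate $\lambda$ using this identity at $a^*$. With $W_t=\Phi(y_t)+\Phi(y_t^+)+\Phi(y_t^-)$, the result is
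\[
\frac{\ip{p_t}{\hat\ell_t}-\hat\ell_{t,a^*}}\beta\le W_t-W_{t+1}+(p_{t,a_t}-p_{t+1,a_t})z .
\]
Let $\tilde z=\tilde\ell_{t,a_t}/\beta$. If $|\tilde z|\le s$, the last term is at most $c_{t,a_t}\tilde z^2/s$ by Eq.~\eqref{eq:move}. If $|\tilde z|>s$, the last term vanishes, and replacing $\hat\ell_t$ by $\tilde\ell_t$ on the left costs at most $c_{t,a_t}|\tilde z|$. Either way,
\[
\frac{\ip{p_t}{\tilde\ell_t}-\tilde\ell_{t,a^*}}\beta\le W_t-W_{t+1}+c_{t,a_t}|\tilde z|^\e s^{1-\e}.
\]
Since $p_{t,a}^{1-\e}=y_{t,a}^\e$ and $(2r)^{\e-1}\le4$, the conditional expectation of the last term is at most $4\beta^{-\e}\sum_ac_{t,a}y_{t,a}m_{t,a}$.

\paragraph{Overall Regret}
The function $g(u)=u+F(u)-\e$ is nonnegative and increasing on $[1,\infty)$, and $\Phi(y)=g(y_{a^*})+\sum_{a\ne a^*}F(y_a)$. Define
\[
\Psi=g(y^+_{n+1,a^*})+\sum_{a\ne a^*}F(y^-_{n+1,a}).
\]
Then $W_{n+1}\ge\Psi\ge\Phi(y_t)\ge y_{t,a^*}-1$ for all $t$. For $a\ne a^*$, we have $c_{t,a}y_{t,a}=y_{t,a}^{1-r}\le rF(y^-_{n+1,a})$. For the comparator, $c_{t,a^*}y_{t,a^*}=y_{t,a^*}(1-y_{t,a^*}^{-r})\le r(y_{t,a^*}-1)\le r\Psi$. Thus, on every path,
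\[
4\beta^{-\e}\sum_{t,a}c_{t,a}y_{t,a}m_{t,a}\le8rV\beta^{-\e}\Psi=\Psi/2 .
\]
As $\tilde\ell_t$ is unbiased and $W_1=3\Phi(y_1)$, the expected regret is at most $\beta(3\Phi(y_1)-\E\Psi/2)$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lin}}\label{app:lin}
Throughout this appendix,
\[
\sigma=1,\qquad\gamma=1/T,\qquad L=\log(dT),\qquad\Lambda=\log(KT).
\]
We may assume that the features span $\R^d$. By Lemma~\ref{lem:kw} and a change of basis, there is a distribution $p_0$ with $\sum_bp_{0,b}\phi_b\phi_b^\top=I$, and $\|\phi_b\|_2^2\le d$ for all $b$.

Fix a finitely supported prior on the opponent's choices in Section~\ref{sec:game}. Let $\G_t$ be the finite $\sigma$-algebra generated by the actions and rounded losses before round $t$, and let $\G_t^*$ be generated by $\G_t$ and $a^*$. The posterior $q_{t,a}=\Prob(a^*=a\mid\G_t)$ is a martingale. We analyze Thompson sampling with
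\[
p_t=(1-\gamma)q_t+\gamma p_0,
\]
which is a mixture of policies in $\Pi$. Define
\[
\delta_t=\E[\theta_t\mid\G_t]-\E[\theta_t\mid\G_t^*],\qquad z_{t,b}=\E[m_{t,b}\mid\G_t]+\E[m_{t,b}\mid\G_t^*].
\]
Given $\G_t$, the arm $a^*$ has law $q_t$. Also, $\sum_t|\mu_{t,b}|\le T$ for each $b$. It follows that
\begin{equation}\label{eq:bayes}
\E\sum_t(\mu_{t,a_t}-\mu_{t,a^*})\le2+(1-\gamma)\,\E\sum_t\ip{\phi_{a^*}}{\delta_t}.
\end{equation}

Let $P^*_{t,b}$ and $P_{t,b}$ be the laws of the rounded loss of arm $b$ given $\G_t^*$ and given $\G_t$, respectively. Put $k_{t,b}=\KL(P^*_{t,b}\,\|\,P_{t,b})$ and $I_t=\sum_bp_{t,b}k_{t,b}$. Rounding does not increase magnitudes, and it changes a mean by at most $\xi+\xi^{\e-1}m_{t,b}\le T^{-3}$. Lemma~\ref{lem:mean} and H\"older's inequality therefore give, for every set $J$ of rounds,
\begin{equation}\label{eq:point}
\sum_{t\in J}|\ip{\phi_b}{\delta_t}|\le\Big(\sum_{t\in J}z_{t,b}\Big)^{1/\e}\Big(2\sum_{t\in J}k_{t,b}\Big)^{1/r}+2|J|T^{-3}.
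\end{equation}

The main estimate concerns the following \emph{local setting}. Fix rounds $s\le n\le T$, and condition on an atom of $\G_s$. Fix $\B\subseteq\A$ and $x\in[\gamma,1]$ with $q_s(\B)\le x$. Let $\tau$ be the largest $t\le n$ such that $q_u(\B)\le x$ for all $u\in[s,t]$.

\begin{lem}\label{lem:segment}
In the local setting,
\[
\E\Big[\ind{a^*\in\B}\Big|\sum_{t=s}^\tau\ip{\phi_{a^*}}{\delta_t}\Big|\Big]\lesssim\sqrt d\,\Lambda L^3(nx)^{1/\e}.
\]
If $\B=\A\setminus\{\hat a\}$ and $x\le1/2$, the same bound holds with $\phi_{\hat a}$ in place of $\phi_{a^*}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $x_t=1-\max_aq_{t,a}$ and $X=\sum_{t\le T}x_t$.

\paragraph{One Epoch}
Let $s\le T$ be a power of two, let $n=\min\{2s-1,T\}$, and condition on $\G_s$. Let $\hat a$ be a mode of $q_s$. The process $f_t=1-q_{t,\hat a}+\gamma$ is a martingale with $f_s=x_s+\gamma$. We cut $[s,n]$ into segments that start at stopping times $s=s_0<s_1<\cdots$.

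If $f_{s_i}>1/4$, the segment runs to $n$. We apply Lemma~\ref{lem:segment} at time $s_i$ with $\B=\A$ and $x=1\le4f_{s_i}$.

Otherwise, we apply it with $\B=\A\setminus\{\hat a\}$ and $x=2f_{s_i}$, and the segment ends at the corresponding $\tau$. Membership of $t$ in the segment is $\G_t$-measurable, and $\E[\delta_t\mid\G_t]=0$. So we may replace $\phi_{a^*}$ by $\phi_{a^*}-\phi_{\hat a}$ without changing the expected sum over the segment. This difference vanishes unless $a^*\in\B$, and the two parts of the lemma bound its two terms.

In both cases, the conditional expectation of the sum over the segment is $\lesssim\sqrt d\Lambda L^3(nf_{s_i})^{1/\e}$. Since $f_{s_{i+1}}>2f_{s_i}$ and $f_s\ge1/T$, there are at most $1+\log_2T$ segments. Optional stopping and Jensen's inequality give $\E[f_{s_i}^{1/\e}\ind{s_i\text{ exists}}\mid\G_s]\le f_s^{1/\e}$. As $nf_s\le2(1+sx_s)$, we obtain
\[
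\E\sum_{t=s}^n\ip{\phi_{a^*}}{\delta_t}\lesssim\sqrt d\,\Lambda L^4\,\E(1+sx_s)^{1/\e}.
\]

\paragraph{All Epochs}
The process $(1+sx_t)^{1/\e}$ is a concave function of $q_t$, and hence a supermartingale in $t$. Therefore
\[
\E(1+sx_s)^{1/\e}\le\frac1s\sum_{t\le s}\E(1+sx_t)^{1/\e}\le\E(1+X)^{1/\e}.
\]
Sum over the epochs and use Eq.~\eqref{eq:bayes}. If $c_0$ is large enough, the Bayesian regret is at most $\frac\Gamma4\E(1+X)^{1/\e}$.

\paragraph{Duality}
Given the past and all of the opponent's choices, $a_t\ne a^*$ has probability $1-p_{t,a^*}\ge x_t/2$. The weighted AM--GM inequality gives $\lambda u+\lambda^{1-r}\ge u^{1/\e}$ for $u\ge0$. Thus
\[
\E\big[\lambda(1+N_T(a^*))+\lambda^{1-r}\big]\ge\tfrac12\E\big[\lambda(1+X)+\lambda^{1-r}\big]\ge\tfrac12\E(1+X)^{1/\e}.
\]
So, against each finitely supported prior, some mixture over $\Pi$ makes the expected payoff~\eqref{eq:payoff} nonpositive.

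The opponent's payoff vectors form a bounded subset of $\R^\Pi$. Apply the minimax theorem to the simplex over $\Pi$ and the closed convex hull of this set. It shows that the minimax mixture makes \eqref{eq:payoff} nonpositive against every choice of the opponent. For fixed $a^*$ and $\lambda$, this inequality survives averaging over the seed of a randomized environment. Taking $\lambda=(1+\E N_T(a^*))^{-1/r}\in[1/T,1]$ proves Eq.~\eqref{eq:lin}.

The worst-case bound follows from $N_T(a)\le T$. The self-bounding constraint gives $\E N_T(a^*)\le(\Reg+C)/\Delta_{\min}$, and Lemma~\ref{lem:solve} completes the proof.
\end{proof}

\begin{rmk}\label{rmk:total}
Lemma~\ref{lem:segment} uses Eq.~\eqref{eq:avg} only at $t=n$. Taking $s=1$, $n=T$, $\B=\A$ and $x=1$, and applying duality to the payoff $\Reg(a^*)$, gives regret $\lesssim\sqrt d\Lambda L^3T^{1/\e}$ under the total budget alone.
\end{rmk}

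\subsection{The Partition Lemma}
We work in the local setting. We will use the elementary inequality
\begin{equation}\label{eq:ent}
q\log(1/q)\le q\log(1/\kappa)+\kappa\qquad(q\ge0,\ \kappa>0).
\end{equation}
With $\kappa=1/(KT)$, it gives $\sum_{b\in\B}q_{s,b}\log(1/q_{s,b})\lesssim x\Lambda$.

For each $b\in\B$, cut $[s,n]$ into consecutive \emph{spells}. A spell that starts in round $u$ has \emph{weight} $w=q_{u,b}$, and it lasts as long as $q_{t,b}\in[w/2,2w]$. For an interval $J\subseteq[s,n]$, let $w_{J,b}$ be the weight of the spell of $b$ that contains all of $J$. Set $w_{J,b}=0$ if there is no such spell or if $b\notin\B$. Define
\[
S_J=\gamma I+\sum_bw_{J,b}\,\phi_b\phi_b^\top,\qquad S_t=S_{\{t\}}.
\]
The matrix $S_{[u,t]}$ is $\G_t$-measurable and nonincreasing in $t$. Moreover, $\gamma I\preceq S_t\preceq3dI$.

\begin{lem}[Partition Lemma]\label{lem:partition}
The expected total weight of all spells is $\lesssim x\Lambda$. There are random partitions $\J_a$ of $[s,n]$ into intervals, one for each $a\in\B$, such that
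\[
\E\big[\ind{a^*\in\B}\,|\J_{a^*}|\big]\lesssim x\Lambda L,\qquad
\E\Big[\ind{a^*\in\B}\sum_{J\in\J_{a^*}}\|\phi_{a^*}\|^2_{S_J^{-1}}\Big]\lesssim d\Lambda L^3 .
\]
\end{lem}
\begin{proof}
We first bound the weight and the leverage of the spells, and then refine the spells into the required partitions.

\paragraph{Step 1: Weight of the Spells}
Let $R_{t,b}$ be the total weight of the spells of $b$ that end in round $t$ or later. We claim that
\begin{equation}\label{eq:R}
\E[R_{t,b}\mid\G_t]\le3q_{t,b}+6q_{t,b}\log(1/q_{t,b}).
\end{equation}
Let $u_i$ be the first round of the $i$-th spell of $b$ that starts after $t$, with $u_i=n+1$ if there is none. Then $w_i=q_{u_i,b}$ is a martingale in $i$. Let $D(w',w)=w'\log(w'/w)-w'+w\ge0$. If $w'\notin[w/2,2w]$, then $D(w',w)\ge(\log2-\frac12)w'\ge w'/6$. Hence
\[
R_{t,b}\le2q_{t,b}+w_1+6\sum_{i\ge1}D(w_{i+1},w_i).
\]
The conditional expectation of the sum telescopes to at most $\E[w_1\log(1/w_1)\mid\G_t]$. Since $\E[w_1\mid\G_t]=q_{t,b}$, Jensen's inequality proves Eq.~\eqref{eq:R}. Summing it over $b\in\B$ at $t=s$ proves the first assertion.

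\paragraph{Step 2: Leverage of the Spells}
The \emph{leverage} of a spell of arm $b$ with weight $w$ is the maximum of $w\|\phi_b\|^2_{S_t^{-1}}$ over its rounds $t$. Let $Y$ be the total leverage of all spells. We show that
\begin{equation}\label{eq:Y}
\E Y\lesssim d\Lambda L .
\end{equation}
We use the increasing matrix envelope of \citet{liu2024}. Set $Q_{s-1}=0$. Given $Q_{t-1}$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S_t^{1/2}Q_{t-1}S_t^{1/2}$, and define $S_t^{1/2}Q_tS_t^{1/2}$ by replacing each of them with $\max\{\lambda_i,1\}$. Then $Q_t$ is $\G_t$-measurable, $Q_t\succeq S_t^{-1}$, and $Q_{t-1}\preceq Q_t\preceq Q_{t-1}+S_t^{-1}$. In particular, $Q_n\preceq T^2I$. For $t>s$,
\[
\tr\big(S_t(Q_t-Q_{t-1})\big)=\sum_i\max\{1-\lambda_i,0\}\le\log\det Q_t-\log\det Q_{t-1}.
\]
As $Q_s=S_s^{-1}$, it follows that $\sum_{t=s}^n\tr(S_t(Q_t-Q_{t-1}))\le d+d\log(3dT^2)\lesssim dL$.

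A spell that ends in round $e$ has leverage at most $w\,\phi_b^\top Q_e\phi_b$. Expanding $Q_e$ into its increments gives
\[
Y\le\sum_{t=s}^n\sum_{b\in\B}R_{t,b}\;\phi_b^\top(Q_t-Q_{t-1})\phi_b .
\]
By Eqs.~\eqref{eq:ent} and~\eqref{eq:R}, $\E[R_{t,b}\mid\G_t]\lesssim\Lambda q_{t,b}+1/(KT^2)$. The first part contributes $\lesssim d\Lambda L$, because $\sum_{b\in\B}q_{t,b}\phi_b\phi_b^\top\preceq2S_t$. The second contributes $\lesssim d$, because $\phi_b^\top Q_n\phi_b\le dT^2$. This proves Eq.~\eqref{eq:Y}.

\paragraph{Step 3: The Partitions}
Let $v(u)$ be the largest power of two that divides $u$. Within a spell with first round $u_0$, start a new \emph{piece} at each round $u$ with $u-v(u)<u_0$. These are the rounds at which $v$ exceeds all its earlier values in the spell. A spell therefore has at most $1+\log_2T$ pieces, and a piece that starts at $u$ ends before $u+v(u)$. Let $\J_a$ consist of the pieces of all spells of $a$.

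Let $c_a(J)$ be either the constant $1$ or $\|\phi_a\|^2_{S_J^{-1}}$. If $t$ belongs to a piece of $a$ that starts at $u$, put $\rho_{t,a}=c_a([u,t])-c_a([u,t-1])$, with $c_a(\emptyset)=0$. This increment is nonnegative and $\G_t$-measurable. Hence
\begin{equation}\label{eq:change}
\E\Big[\ind{a^*\in\B}\sum_{J\in\J_{a^*}}c_{a^*}(J)\Big]=\E\sum_{a\in\B}\sum_{t=s}^nq_{t,a}\rho_{t,a}\le2\,\E\sum_{a\in\B}\sum_{J\in\J_a}w_{J,a}\,c_a(J).
\end{equation}
For $c_a=1$, Step 1 bounds the right side by a constant times $x\Lambda L$.

\paragraph{Step 4: Cost of the Pieces}
Fix a round $u$, and call $(u-v(u),u+v(u))$ its \emph{window}. Let $N_u$ be $\gamma I$ plus the sum of $w\,\phi_b\phi_b^\top$ over the spells that contain $u$ and have neither endpoint in the window. Such a spell contains every piece that starts at $u$, and none of its own pieces starts at $u$.

List the pieces that start at $u$ as $J_1\supseteq J_2\supseteq\cdots$. They have distinct arms $b_i$, and we write $w_i$ for their weights. Let $A_i=N_u+\sum_{j\le i}w_j\phi_{b_j}\phi_{b_j}^\top$. Then $A_i\preceq S_{J_i}\preceq S_u$, and the matrix determinant lemma gives
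\[
w_i\|\phi_{b_i}\|^2_{S_{J_i}^{-1}}\le w_i\|\phi_{b_i}\|^2_{A_i^{-1}}=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}} .
\]
The eigenvalues of $S_u^{-1}N_u$ lie in $[1/(3dT),1]$. On this interval, convexity gives $-\log\lambda\le2(1-\lambda)\log(3dT)$. Therefore
\[
\sum_iw_i\|\phi_{b_i}\|^2_{S_{J_i}^{-1}}\le\log\frac{\det S_u}{\det N_u}\lesssim L\,\tr\big(S_u^{-1}(S_u-N_u)\big).
\]
The last trace is at most the total leverage of the spells that contain $u$ and have an endpoint in its window. Windows with the same value of $v$ are disjoint, so each spell is counted for at most $2(1+\log_2T)$ rounds $u$. The sum over $u$ is thus $\lesssim L^2Y$. Eqs.~\eqref{eq:Y} and~\eqref{eq:change} finish the proof.
\end{proof}

\subsection{Bounding the Regret on a Segment}
\begin{proof}[Proof of Lemma~\ref{lem:segment}]
By Bayes' rule, $I_t=\E[\log(q_{t+1,a^*}/q_{t,a^*})\mid\G_t^*]$. Hence
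\begin{equation}\label{eq:info}
\E\Big[\ind{a^*\in\B}\sum_{t=s}^nI_t\Big]\le\sum_{b\in\B}q_{s,b}\log\frac1{q_{s,b}}\lesssim x\Lambda .
\end{equation}
Call a pair $(u,b)$ \emph{bad} if $\sum_{t=u}^nz_{t,b}>24n\log T$. Apply Lemma~\ref{lem:comp} to each of the two filtrations. The Cauchy--Schwarz inequality then gives $\E[\exp(\sum_{t=u}^nz_{t,b}/(4n))\mid\G_u]\le2$. So $(u,b)$ is bad with probability at most $2T^{-6}$ given $\G_u$.

Call a spell bad if its first round and its arm form a bad pair. Call the exploration weight $\gamma p_{0,b}$ bad if $(s,b)$ is bad. The start and the weight of a spell are known in its first round. By Lemma~\ref{lem:partition}, the total bad weight $W$ therefore satisfies $\E W\lesssim\Lambda T^{-6}$.

Suppose that $a^*\in\B$, and take $J\in\J_{a^*}$ with $J'=J\cap[s,\tau]$ nonempty. Put $\delta_J=\sum_{t\in J'}\delta_t$, $I_J=\sum_{t\in J'}I_t$ and $\omega_b=\gamma p_{0,b}+w_{J,b}$. Then
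\[
\|\delta_J\|_{S_J}^2=\sum_b\omega_b\ip{\phi_b}{\delta_J}^2,\qquad\sum_b\omega_b\le3x,\qquad\omega_b\le4p_{t,b}\quad(t\in J).
\]
Split $\omega$ into its bad part and its remaining part. On the bad part, use $|\ip{\phi_b}{\delta_t}|\le2n^{1/\e}$. On the remaining part, use Eq.~\eqref{eq:point} together with $\|f\|_{L^2(\omega)}\le(3x)^{1/2-1/r}\|f\|_{L^r(\omega)}$. This gives
\[
\|\delta_J\|_{S_J}\lesssim(nL)^{1/\e}x^{\frac12-\frac1r}I_J^{1/r}+|J|\big(n^{1/\e}\sqrt W+T^{-3}\big).
\]
Now use $|\ip{\phi_{a^*}}{\delta_J}|\le\|\phi_{a^*}\|_{S_J^{-1}}\|\delta_J\|_{S_J}$, sum over $J$, and take expectations.

Since $\|\phi_{a^*}\|_{S_J^{-1}}\le\sqrt{dT}$, the second term contributes $\lesssim\sqrt{d\Lambda}\,n^{1/\e}T^{-3/2}$. This is within the claimed bound because $x\ge1/T$. For the first term, apply H\"older's inequality with powers $\frac12$, $\frac12-\frac1r$ and $\frac1r$, jointly to the expectation and the sum over $J$. By Lemma~\ref{lem:partition} and Eq.~\eqref{eq:info}, the contribution is at most a constant times
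\[
(nL)^{1/\e}x^{\frac12-\frac1r}\,(d\Lambda L^3)^{\frac12}\,(x\Lambda L)^{\frac12-\frac1r}\,(x\Lambda)^{\frac1r}=\sqrt d\,\Lambda\,L^{1+2/\e}\,(nx)^{1/\e}.
\]
This proves the first claim.

For the second claim, $p_{t,\hat a}\ge1/4$ on $[s,\tau]$, so $k_{t,\hat a}\le4I_t$. If $(s,\hat a)$ is not bad, Eq.~\eqref{eq:point} bounds the sum by a constant times $(nL)^{1/\e}(\sum_{t=s}^nI_t)^{1/r}+T^{-2}$. Otherwise, the sum is at most $2n^{1/\e}T$. By H\"older's inequality and Eq.~\eqref{eq:info}, the expectation in question is $\lesssim(nLx)^{1/\e}(x\Lambda)^{1/r}+n^{1/\e}T^{-2}$, which suffices.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
We use the construction of Section~\ref{sec:construction}. The assumptions give $M\ge k/(1024h)$, $D\ge d/2$, $Mh\le D/256$ and $T/4\le T'\le T/2$. Let $P_U$ be the orthogonal projection onto a subspace $U\subseteq\R^D$. We say that $U$ \emph{exposes} $z$ if $\|P_Uz\|_2^2>16Mh$.

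\begin{lem}\label{lem:code}
There is a distribution on $\{\pm1\}^D$, with support $\Z$ of size at most $2^{5Mh}$, such that each subspace spanned by at most $M$ points of $\Z$ exposes a random draw with probability at most $2^{-2Mh}/8$. The uniform distribution on $\{\pm1\}^D$ satisfies the same probability bound.
\end{lem}
\begin{proof}
Let $z$ be uniform, let $g$ be an independent standard Gaussian vector, and fix $U$ with $\dim U\le M$. Then
\[
\E e^{\|P_Uz\|_2^2/4}=\E e^{\ip{P_Ug}{z}/\sqrt2}\le\E e^{\|P_Ug\|_2^2/4}\le2^{M/2}.
\]
So $U$ exposes $z$ with probability at most $2^{M/2}e^{-4Mh}\le2^{-5Mh}$, which proves the second statement.

Now draw a list of $N=2^{5Mh}$ independent uniform vectors. For a fixed $M$-tuple of indices, the span of the corresponding entries exposes at least $j$ other entries with probability at most $1/j!\le2^{1-j}$. Take $j=5M^2h+2$ and use a union bound over the $N^M$ tuples. For some list, each such span exposes at most $j-1+M\le7(Mh)^2$ entries. Since $Mh\ge3$, we have $7(Mh)^2/N\le2^{-2Mh}/8$. A uniformly chosen entry of this list has the required distribution.
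\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $K\ge2^d$, let $\Z=\{\pm1\}^D$ and draw $z$ uniformly. Otherwise, draw $z$ from the first distribution in Lemma~\ref{lem:code}; the number of arms is then at most $2^{6Mh}\le K$. Draw $v_1,\dots,v_M$ uniformly and independently. It suffices to bound the average regret of a deterministic learner against $a^*=(z,v)$.

\paragraph{Facts Common to Both Parts}
The arm $a^*$ has the smallest mean in every round. Call a play in phase $i$ \emph{wrong} if $u_i\ne v_i$. A wrong play has regret at least $1/(4h)$.

In both parts, each loss will be a number of magnitude at most $1/4$ plus a noise term. The $\e$-th moment of the noise will be at most $M/16$ for a loud arm and at most $1/16$ for a quiet arm. An arm is loud in at most $T'/M$ rounds. Its moments therefore sum to at most $(\frac12+\frac18)T'+\frac M8\cdot\frac{T'}M\le T'$. All losses vanish in the first $T-T'\ge T'$ rounds, so the environment is admissible.

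We analyze an \emph{idealized} environment, in which an arm is loud in phase $i$ exactly when $u_i=v_i$. Call a play in phase $i$ \emph{lucky} if $u_j=v_j$ for some $j>i$. The real and idealized runs can be coupled to agree until the first lucky play. In the idealized run, the plays in phase $i$ are independent of $(v_j)_{j>i}$. A lucky play thus occurs with probability at most $TM2^{-h}\le1/8$.

\paragraph{Part (a): The Noise}
The noise hides small mean differences behind rare spikes, as in \citet{bubeck2013}. The factor $\sqrt D$ arises as it does under misspecification \citep{lsw2020}. Set
\[
\eta=\frac{M}{16\,T^{1/r}},\qquad\Delta=\frac\eta4\sqrt{\frac Dh},\qquad\pi_{\rm loud}=\frac M{16T},\qquad\pi_{\rm quiet}=\frac{M^r}{16T},\qquad N_0=\frac T{M^{r-1}}.
\]
Since $M,D,h\le d$ and $T\ge d^{r(r+1)}$, we have $\pi_{\rm quiet}\le1$ and $4hM^{r-1}\Delta\le1$. In particular, $\Delta\le1/8$.

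The environment keeps a subspace $U$, initially $\{0\}$. For an arm $(x,u)$, let $\mu$ be its mean in Eq.~\eqref{eq:mean}, let $\pi$ be its spike rate, and let $e=-\Delta\ip{x}{z-P_Uz}/D$.
\begin{itemize}
\item If $|e|>\eta$, the loss is exactly $\mu$. If such an arm is played, we call the round a \emph{disclosure} and add $x$ to $U$.
\item If $|e|\le\eta$, the loss is $\mu-e+\zeta$. Here $\zeta=\pm\eta/\pi$ with probabilities $\pi(1\pm e/\eta)/2$, which we call a \emph{spike}, and $\zeta=0$ otherwise.
\end{itemize}
We have $\E\zeta=e$, so the mean is correct. Both $|\mu|$ and $|\mu-e|$ are at most $1/8+\Delta\le1/4$. Finally, $\E|\zeta|^\e=\eta^\e\pi^{1-\e}$ equals $M/16$ for a loud arm and $1/16$ for a quiet arm.

\paragraph{Part (a): Exposure Is Unlikely}
We use a description-length argument, as in adaptive data analysis \citep{dwork2015}. Fix $v$ and consider the idealized run. A disclosure has $|\ip x{z-P_Uz}|>4\sqrt{hD}$ and $\|x-P_Ux\|_2\le\sqrt D$, so it increases $\|P_Uz\|_2^2$ by more than $16h$. Hence at most $M$ disclosures have occurred when $U$ first exposes $z$.

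Record each spike by its round and sign, and each disclosure by its round and the value of $\ip xz$. This record determines the run. Indeed, the disclosed values determine $P_Uz$, and hence the loss $\mu-e$ in every unrecorded round. The size of a spike is determined by the played arm and $v$.

There are at most $(T(D+3)+1)^{2M}\le2^{2Mh}$ records with at most $M$ spikes and at most $M$ disclosures. Each determines a subspace spanned by at most $M$ points of $\Z$. By Lemma~\ref{lem:code}, with probability at least $7/8$, the vector $z$ is not exposed at any time at which at most $M$ spikes have occurred.

\paragraph{Part (a): The Regret}
Consider the plays that are not wrong, together with the first $\lfloor N_0\rfloor$ wrong plays. The expected number of spikes among them is at most $T\pi_{\rm loud}+N_0\pi_{\rm quiet}=M/8$. So they contain more than $M$ spikes with probability at most $1/8$. With probability at least $5/8$, none of the three exceptional events (a lucky play, an early exposure, too many spikes) occurs. There are then two cases.

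If more than $N_0$ plays are wrong, the regret is at least $N_0/(4h)\ge\Delta T$. Otherwise, there are at most $M$ spikes in total, and $z$ is never exposed. In that case, every play in the last $T'$ rounds satisfies
\[
\ip xz\le\sqrt D\,\|P_Uz\|_2+4\sqrt{hD}\le8\sqrt{MhD}\le D/2,
\]
where $U$ is the subspace just after the play. The regret is then at least $\Delta T'/2\ge\Delta T/8$.

Since the regret against $a^*$ is never negative, its expectation in the real environment is at least
\[
\frac{\Delta T}{16}=\frac{M\sqrt{D/h}\;T^{1/\e}}{1024}\gtrsim\frac{\sqrt d\,k\,T^{1/\e}}{h^{3/2}}.
\]

\paragraph{Part (b)}
Let $\Delta=\frac D{16}\sqrt{M/T}$. Since $T\ge d^6$, we have $8hM\Delta\le1$. Add independent centered Gaussian noise to the means in Eq.~\eqref{eq:mean}, with variance $M/16$ for loud arms and $1/16$ for quiet arms. This environment is oblivious.

Fix $v$ and consider the idealized run. Modify the learner so that, when it is about to exceed $T/M$ wrong plays, it plays $((1,\dots,1),v)$ for the rest of the game. For the modified learner, let
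\[
Y=\frac{2\Delta}D\sum_{t>T-T'}\sum_{j=1}^D\ind{x_{t,j}\ne z_j}\in[0,2\Delta T'].
\]
The regret of the original learner is at least $Y$. Indeed, either the two learners coincide, or the original has regret at least $T/(4hM)\ge2\Delta T$.

We now apply Assouad's argument. Flipping $z_j$ changes each mean by $2\Delta/D$ and leaves the variances unchanged. For the modified learner, the KL divergence between the two resulting runs is at most
\[
\frac{2\Delta^2}{D^2}\Big(\frac{16}{M}\cdot T+16\cdot\frac TM\Big)=\frac14 .
\]
By Pinsker's inequality, $\Prob(x_{t,j}\ne z_j)\ge\frac12(1-\sqrt{1/8})>0.3$. Hence $\E Y\ge0.6\Delta T'$. Discarding the runs in which the original learner makes a lucky play removes at most $2\Delta T'/8$ from this expectation. The regret in the real environment is therefore at least $0.35\Delta T'\gtrsim d^{3/2}\sqrt{T/h}$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:fixed}}
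\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorems~\ref{thm:lin} and~\ref{thm:lower}, only the upper bound for $K>2^d$ remains. Take a $(1/T)$-net of the arms in the norm whose unit ball is $\operatorname{conv}\{\pm\phi_a\}$. A volume comparison gives such a net of size at most $(3T)^d$. Since $|\sum_t\mu_{t,a}|\le\sigma^{1/\e}T$ for all $a$, replacing the comparator by its nearest net point changes the regret by at most $\sigma^{1/\e}$. Now apply Theorem~\ref{thm:lin} to the net.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We use randomized phased elimination, as in \citet{liu2024} and \citet{tajdini2025}. In rounds $2^j,\dots,2^{j+1}-1$, sample independently from the design $\pi$ of Lemma~\ref{lem:kw} for the active arms. Let $S$ be its second-moment matrix on their span. For an active arm $a$, the estimate $\tilde\ell_{t,a}=\phi_a^\top S^{-1}\phi_{a_t}\ell_{t,a_t}$ is conditionally unbiased. Because $\pi$ is fixed during the epoch, the conditional $\e$-th moments of these estimates sum to
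\[
\sum_b\pi_b|\phi_a^\top S^{-1}\phi_b|^\e\sum_tm_{t,b}\le d^{\e/2}\sigma2^{j+1}=:V_j .
\]
Let $\Lambda=\log(2KT^2)$, and replace by zero each estimate of magnitude above $s=(V_j/\Lambda)^{1/\e}$. The total bias is at most $V_js^{1-\e}$, and the total conditional variance is at most $V_js^{2-\e}$. By Lemma~\ref{lem:freedman}, with probability at least $1-1/T$, the epoch average of every active arm in every completed epoch is within $\rho_j=c\,2^{-j}V_j^{1/\e}\Lambda^{1/r}$ of its mean, for a universal $c$.

After epoch $j$, keep the arms whose average is within $2\rho_j$ of the smallest. On the above event, an optimal arm survives, and all survivors have gap at most $4\rho_j$. All gaps are at most $2\sigma^{1/\e}$, by Eq.~\eqref{eq:avg} at $t=1$. The regret is thus at most $4\sigma^{1/\e}+\sum_{j\le\log_2T}2^{j+3}\rho_j\lesssim\sqrt d\,\Lambda^{1/r}(\sigma T)^{1/\e}$.
\end{proof}

\section{Auxiliary Lemmas}
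The lemmas in this section are standard.

\begin{lem}[\citealp{kw1960}]\label{lem:kw}
For every finite family $\{\phi_a\}$ that spans $\R^d$, there is a distribution $\pi$ such that $S=\sum_a\pi_a\phi_a\phi_a^\top$ is invertible and $\max_a\|\phi_a\|_{S^{-1}}^2\le d$.
\end{lem}

\begin{lem}[\citealp{freedman1975}]\label{lem:freedman}
Consider martingale differences of magnitude at most $b$ whose conditional variances sum to at most $v$ almost surely. For every $\Lambda>0$, their sum has magnitude at most $\sqrt{2v\Lambda}+2b\Lambda/3$ with probability at least $1-2e^{-\Lambda}$.
\end{lem}

\begin{lem}\label{lem:mean}
If $P$ and $Q$ are distributions on a finite subset of $\R$ with $\e$-th moments $m_P$ and $m_Q$, then their means differ by at most $(m_P+m_Q)^{1/\e}(2\KL(P\|Q))^{1/r}$.
\end{lem}
\begin{proof}
Let $\rho=|P-Q|/(P+Q)\le1$ pointwise. The difference is at most $\sum_y|y|\rho(y)(P+Q)(y)$. Apply H\"older's inequality, and note that $\sum\rho^r(P+Q)\le\sum\rho^2(P+Q)\le2\sum(\sqrt P-\sqrt Q)^2\le2\KL(P\|Q)$.
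\end{proof}

\begin{lem}[Energy inequality; see \citealp{garsia1973}]\label{lem:comp}
Let $m_u,\dots,m_n$ be nonnegative random variables with sum at most $V$, and let $(\mathcal H_t)$ be any filtration. Then $Z=\sum_{t=u}^n\E[m_t\mid\mathcal H_t]$ satisfies $\E[e^{Z/(2V)}\mid\mathcal H_u]\le2$.
\end{lem}
\begin{proof}
Put $z_t=\E[m_t\mid\mathcal H_t]$, so that $\E[\sum_{t'\ge t}z_{t'}\mid\mathcal H_t]\le V$ for all $t$. We have $Z^j\le j!\sum_{t_1\le\dots\le t_j}z_{t_1}\cdots z_{t_j}$. Summing out $t_j,\dots,t_1$ in turn gives $\E[Z^j\mid\mathcal H_u]\le j!\,V^j$. Now sum the exponential series.
\end{proof}

\begin{lem}\label{lem:solve}
If $R,U,C,\kappa\ge0$ and $R\le\kappa+U^{1/r}(R+C)^{1/\e}$, then $R\le U+r(\kappa+U^{1/r}C^{1/\e})$.
\end{lem}
\begin{proof}
Use $(R+C)^{1/\e}\le R^{1/\e}+C^{1/\e}$ and $U^{1/r}R^{1/\e}\le U/r+R/\e$, and rearrange.
\end{proof}

\end{document}
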